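# On the number of steals made by batch work stealing in structured parallel computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Work Stealing executes a computation of work $T_1$ and span $T_\infty$ on $P$ processors with $O(PT_\infty)$ expected steals. Many schedulers let a thief take several nodes at once, typically half of the victim's deque, so that steals become rarer. This practice is well understood for independent tasks, but its effect on the number of steals in structured computations does not seem to have been determined.

In this paper, we determine the worst case for synchronous schedulers in which a steal takes one round, and the thief keeps the stolen nodes in order and resumes with the bottommost one. If the batch size is non-decreasing in the deque size and has a fixed maximum $k$, the worst-case expected number of steals is $\Theta(PT_\infty^k)$, for spans above a constant times $P^2\log P$. For steal-half it is $2^{\Theta(T_\infty)}$, for spans above a constant times $\log P$. For fixed $P$ and logarithmic span, the worst case of steal-half is $\Theta(T_1/\log T_1)$ steals, against $O(\log T_1)$ for single steals. Thus, the running time $T_1/P+O(T_\infty)$ is lost already for batches of two. We also show that it is recovered if each thief tosses a coin between taking one node and taking half.

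## 1 Introduction

The number of steals is the quantity through which Work Stealing (WS for short) is usually analyzed. When each thief takes a single node, the expected number of steal attempts is $O(PT_\infty)$ [BL99, ABP01]. The running time $T_1/P+O(T_\infty)$ follows from this bound, as do the standard bounds on communication and cache misses [BL99, ABB02].

A popular variant, *steal-half*, lets the thief take half of its victim's deque [HS02, DLS+09, ACR13]. For independent tasks, halving is provably effective [BFG03, TGT13]. Rito and Paulino [RP18] showed that single steals can let nodes accumulate in a deque. They also pointed out that the queuing results do not tell whether steal-half suits structured computations, where work is generated by a dag and large transfers take time.

We ask a question that comes before the cost of transfers: *even if a batch is moved as fast as a single node, how many steals does it take to execute a computation?*

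The answer is that larger batches can cause far more steals. In a recursive computation, the first few nodes of a deque may stand for almost all of its owner's work. A thief that takes one of them divides this work. A thief that takes all of them only relocates it, and its victim soon becomes a thief in turn. We show that a fixed dag can keep up this relay despite the random choice of victims, and we prove matching limits on how long it can last.

The contributions of this paper, all for the model of Section 2, are:

- A method for bounding the steal attempts of batch schedulers, based on ranking deques lexicographically (Section 3). It also shows that a fair coin toss between steal-one and steal-half gives expected time at most $T_1/P+27T_\infty$ (Theorem 3.7).

- A proof that the largest batch size is the exponent of the span. For each non-decreasing rule with largest batch $k$, the worst case is $\Theta(PT_\infty^k)$ expected steals once $T_\infty\ge CP^2\log P$, with constants depending only on the rule (Theorem 4.3).

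- Two tight bounds for steal-half:
  1. the worst case is $2^{\Theta(T_\infty)}$ expected steals once $T_\infty\geq C\log P$, with absolute constants (Theorem 4.6); and
  2. for fixed $P$ and $T_\infty=O(\log T_1)$, the worst case is $\Theta(T_1/\log T_1)$, both for the expected number of steals and for the expected time beyond $T_1/P$ (Theorem 4.9).

The upper bounds hold for all computations. The lower bounds use series-parallel ones, in which a join may have many predecessors.

## 2 A model of work stealing with batches

We follow the conventions of [ABP01, RP18]. A *computation* is a dag with one root, one sink and out-degree at most two. The successors of each node are ordered as *first* and *second*. The *work* $T_1$ is the number of nodes, and the *span* $T_\infty$ is the number of nodes on a longest path.

A node is *enabled* by the last of its predecessors to be executed, with ties resolved by processor number. It is then *ready* until it is executed. Logarithms written $\log$ are in base two.

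There are $P\ge2$ processors. Each has a deque of ready nodes and at most one *assigned* node. A processor is *busy* in a round if it has an assigned node when the round begins, and *idle* otherwise. In round 0, one processor is assigned the root.

**Definition 2.1.** A *batch rule* is a non-decreasing integer function $b$ with $1\le b(s)\le s$ for all $s\ge1$. *Steal-one* is the rule $b(s)=1$, and *steal-half* is the rule $b(s)=\lceil s/2\rceil$.

The scheduler is the synchronous WS algorithm of [RP18], with the steal operation replaced. Each round has two phases.

**Phase I.** Every busy processor executes its assigned node. Every idle processor makes a *steal attempt*: it targets one of the $P$ processors, independently and uniformly at random. If a targeted deque held $s\ge1$ nodes when the round began, one of the thieves targeting it, chosen uniformly, makes a *steal*, and the others fail. The successful thief moves the top $b(s)$ nodes to its own deque, in the same order, and pops the bottom one as its assigned node.

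**Phase II.** A processor whose node enabled two nodes is assigned the first and pushes the second onto the bottom of its deque. If one node was enabled, the processor is assigned that node. If none was, it is assigned the bottom node of its deque, if there is one.

An idle processor has an empty deque, so some processor is busy in every round. Let $T$, $A$ and $S$ be the numbers of rounds, steal attempts and steals. Then $T\le T_1$ and

$$S\le A,\qquad T=\frac{T_1+A}{P}.\tag{2.1}$$

**Definition 2.2.** Let $\mathrm{St}_b(P,D)$ be the maximum of $\mathrm E[S]$, under rule $b$ on $P$ processors, over all computations of span at most $D$.

Each steal assigns a different node, and a computation of span at most $D$ has fewer than $2^D$ nodes. Thus, every rule satisfies

$$\mathrm{St}_b(P,D)<2^D.\tag{2.2}$$

We now record the order of the nodes held by a processor. The next definition and lemma adapt the structural lemma of [ABP01].

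**Definition 2.3.** The root has *depth* 0, and any other node is one deeper than the node that enabled it. A ready node of depth $d$ has *key* $2d$ while it is in a deque, and $2d+1$ while it is assigned. The *list* of a busy processor consists of its deque, from top to bottom, followed by its assigned node.

**Lemma 2.4.** *At the beginning of every round, the keys in each list are strictly increasing and belong to $\{1,\dots,2T_\infty\}$. In particular, no deque holds more than $T_\infty$ nodes.*

*Proof.* The range is immediate, since the root is never in a deque. A steal leaves the victim a suffix of its list, and gives the thief a prefix whose last key is increased by one.

Phase II replaces the last key $\kappa$ by $\kappa+1,\kappa+2$, or replaces it by $\kappa+2$, or deletes it and increases the preceding key, if any, by one. All these operations preserve the order. Finally, the keys in a deque are distinct and even. ∎

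## 3 A method to bound steal attempts

The usual analysis of WS relies on each steal causing the victim's topmost node to be executed. With batches, that node may just become the topmost node of another deque. We therefore measure progress on several nodes at once.

### 3.1 The methodology

**Definition 3.1.** Fix an integer $m\ge1$. The *value* of a set of keys $X$ is $\sum_{\kappa\in X}2^{-\kappa}$. There are

$$B_m=\sum_{j=1}^{m}\binom{2T_\infty}{j}$$

non-empty subsets of $\{1,\dots,2T_\infty\}$ with at most $m$ elements. Their values are distinct, and we number them $0,\dots,B_m-1$ by increasing value.

The *signature* of a busy processor is the set of the first $m$ keys in its list, or of all its keys if there are fewer. Its *$m$-rank* is the number given to its signature.

The *heirs* of a processor $p$ that is busy in some round are $p$ itself, if it is busy in the next round, and the thief that stole from $p$, if any. Every processor that is busy in the next round is the heir of exactly one processor.

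**Lemma 3.2 (Rank Lemma).** *Let $p$ begin a round with $m$-rank $r$. Whatever the batch sizes, at the beginning of the next round:*

1. *every heir of $p$ has $m$-rank at most $r$;*
2. *if $p$ was robbed or began with an empty deque, and is still busy, then its $m$-rank is less than $r$; and*
3. *a thief that took at most $m$ nodes from $p$ has $m$-rank less than $r$.*

*Proof.* Let $\kappa_1<\dots<\kappa_{s+1}$ be the keys of $p$. In the situation of part 2, all the new keys of $p$ exceed $\kappa_1$. Its new signature therefore has value less than $2^{-\kappa_1}$, which proves that part.

A thief that takes $j$ nodes has keys $\kappa_1,\dots,\kappa_{j-1},\kappa_j+1$. If $j\le m$, its signature has a smaller value than the old signature of $p$. If $j>m$, the two signatures are equal.

It remains to consider $p$ when it is not robbed. If $s+1>m$, Phase II leaves the signature unchanged or increases its last key. If $s+1\le m$, the term $2^{-\kappa_{s+1}}$ is replaced by terms whose sum is at most $\frac34 2^{-\kappa_{s+1}}$, and no other term grows. ∎

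The next result turns progress at targeted processors into a bound on $A$. It is a form of the potential argument of [ABP01, TGT13] that allows the potential to grow slowly.

**Lemma 3.3.** *Give each busy processor $p$ a weight $\varphi(p)\ge1$ determined by its list, and let $\Phi_t$ be the total weight at the beginning of round $t$. Let $g\ge1$ and $0<\delta<1$. Suppose that, conditionally on the previous rounds, the expected total weight of the heirs of $p$ is:*

- *at most $g\varphi(p)$, given that $p$ is not targeted; and*
- *at most $(1-\delta)g\varphi(p)$, given that $p$ is targeted.*

*Then*

$$\mathrm E[A]\le P+\frac{2P}{\delta}\bigl(\ln\Phi_0+\mathrm E[T]\ln g\bigr).$$

*Proof.* Let $\alpha_t$ be the ratio of idle processors in round $t$. Each processor is targeted with probability $1-(1-1/P)^{\alpha_tP}\ge1-e^{-\alpha_t}\ge\alpha_t/2$. The conditional expectation of $\Phi_{t+1}$ is thus at most $g\,e^{-\delta\alpha_t/2}\Phi_t$. Hence

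$$\Phi_t\,g^{-t}\exp\Bigl(\frac\delta2\sum_{i<t}\alpha_i\Bigr)$$

is a supermartingale.

Stop it at $\tau=T-1$, the round that begins with the sink assigned. This stopping time is bounded, and $\Phi_\tau\ge1$. By optional stopping and Jensen's inequality,

$$\frac\delta2\,\mathrm E\Bigl[\sum_{i<\tau}\alpha_i\Bigr]\le\ln\Phi_0+\mathrm E[\tau]\ln g.$$

To conclude, note that $A\le P+P\sum_{i<\tau}\alpha_i$. ∎

### 3.2 Upper bounds for batch schedulers

**Theorem 3.4.** *For every batch rule $b$ and every computation, $\mathrm E[A]\le6PB_m$, where $m=b(T_\infty)$. In particular, $\mathrm E[A]=O(PT_\infty^k)$ if $b\le k$.*

*Proof.* By Lemma 2.4, no batch exceeds $m$. Give weight $4^r$ to a processor of $m$-rank $r$. By Lemma 3.2, the weight of a processor that is not targeted does not grow. A targeted processor has at most two heirs, each with at most a quarter of its weight.

Lemma 3.3, with $g=1$ and $\delta=1/2$, gives $\mathrm E[A]\le P+4P(B_m-1)\ln4\le6PB_m$. ∎

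Under steal-half, a large batch may make no progress in rank. It does shorten the deques involved, however, and deques grow slowly.

**Theorem 3.5.** *Under steal-half, for every computation and every integer $m\ge12$,*

$$\mathrm E[A]\le12PB_m+\frac{12T_1}{m}.$$

*Proof.* Give weight $4^{r+s/m}$ to a processor with $m$-rank $r$ and $s$ nodes in its deque, and let $g=4^{1/m}$. No heir has more than $s+1$ nodes in its deque, so the first hypothesis of Lemma 3.3 holds.

Suppose that $p$ is targeted. By Lemma 3.2, each heir has a smaller rank, except possibly a thief that took $j>m$ nodes. In that case $s\ge2j-1$, so the thief's deque holds $j-1\le s-m$ nodes. Thus, every heir has weight at most $g\varphi(p)/4$, and we may take $\delta=1/2$.

By Lemma 3.3 and (2.1),

$$\mathrm E[A]\le6PB_m+\frac6m\bigl(T_1+\mathrm E[A]\bigr).$$

The result follows because $6/m\le1/2$. ∎

**Corollary 3.6.** *Fix $C>0$. If $T_\infty\le C\log T_1$ and $P\le\sqrt{T_1}$, then steal-half has $\mathrm E[A]=O(T_1/\log T_1)$.*

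*Proof.* Take $m=\lfloor\varepsilon\log T_1\rfloor$. For $\varepsilon$ small enough in terms of $C$, and $T_1$ large, we have $B_m\le(2eC\log T_1/m)^m\le T_1^{1/4}$. Now apply Theorem 3.5. ∎

The same method shows that mixing in single steals restores the classical bound.

**Theorem 3.7.** *Suppose that each successful thief takes one node or $\lceil s/2\rceil$ nodes, according to an independent fair coin. Then, for every computation, $\mathrm E[A]\le27PT_\infty$ and $\mathrm E[T]\le T_1/P+27T_\infty$.*

*Proof.* Give weight $8^r$ to a processor of $1$-rank $r$. By Lemma 3.2, the heirs of a targeted processor have, in expectation, at most $\frac12\cdot\frac28+\frac12\cdot\frac98=\frac{11}{16}$ of its weight. Apply Lemma 3.3 with $g=1$, $\delta=5/16$ and $\Phi_0\le8^{2T_\infty-1}$, and then use (2.1). ∎

## 4 Computations that attain the bounds

Our computations are assembled from a few parts.

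**Definition 4.1.**

- A *chain* is a path.
- A *comb* of length $n$ is a path of $n$ nodes along first successors. The second successor of each of these nodes is a separate node, called a *pad*.
- A *plug* of size $z$ is a binary tree with $z$ nodes and minimum height.
- A *job* is a comb whose last node has the root of a plug as its first successor.
- A *carrier* is a binary tree whose leaves are the roots of jobs, or of other specified dags. These roots count as carrier nodes.

In each construction, all nodes left without a successor get an edge to a common sink.

Consider a processor that descends a carrier and enters a plug. From top to bottom, its deque holds carrier nodes, pads and plug nodes. The carrier nodes stand for whole jobs, while each pad stands for one round of work. We will make every steal cut the deque at the pads. The difficulty is to keep thieves away while a processor is between jobs and its carrier nodes are exposed.

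Two of the constructions begin by giving each processor a prescribed dag. Let $\Lambda=40P^2$. The *launch* of single-root dags $H_1,\dots,H_P$ is a full binary tree with $P$ leaves, in which leaf $i$ is replaced by a chain of $\Lambda$ nodes followed by $H_i$. The next lemma is proved in the Appendix (Section A.1).

**Lemma 4.2.** *Under any batch rule, the following holds with probability at least $9/10$. The roots of $H_1,\dots,H_P$ are executed in rounds between $\Lambda$ and $2\Lambda$, by distinct processors with empty deques. Moreover, from round $\Lambda$ on, no processor is idle until one of them has completed its $H_i$.*

### 4.1 The performance of bounded batches

**Theorem 4.3.** *Let $b$ be a batch rule with maximum value $k$. There is a constant $C$ such that, for all $P\ge2$ and $D\ge CP^2\log P$,*

$$\mathrm{St}_b(P,D)=\Theta(PD^k).$$

*All the constants depend only on $b$.*

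*Proof.* The upper bound is Theorem 3.4. For the lower bound, choose $s_0$ with $b(s_0)=k$, so that $s_0\geq k$, and let $n=\lfloor D/5\rfloor$.

**The computation.** Take the binary tree in which a path ends as soon as it has used $n$ edges in all, or $k$ edges to first successors. It has $N=\sum_{j=0}^k\binom nj$ leaves. Put

$$W=5n,\qquad\gamma=(N+1)W,\qquad G=\lceil P\ln(20N)\rceil.$$

All combs have length $n$. For $i<P$, let $H_i$ be a job with a plug of size $i\gamma$, called job $i$. Let $H_P$ be the tree above, used as a carrier for jobs with plugs of size $P\gamma$. Number these jobs $P,\dots,N+P-1$ in depth-first order, visiting first successors first. The computation is the launch of $H_1,\dots,H_P$.

Since $\ln N\le k\ln(n+1)$, a large enough $C$ ensures that

$$\Lambda\le n,\qquad(k+1)PG+s_0\le n,\qquad\log(P\gamma)+2\le n,\qquad N>80.$$

The span is then at most $5n\le D$.

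**The relays.** Assume the event of Lemma 4.2. Let $e_i$ be the first round after plug $i$ is completed. For $1\le i<N$, *relay $i$* is the period from $e_i$ until the processor that completed plug $i$ starts another plug. During this relay, we call that processor the *runner*, and we call the processor executing plug $i+P-1$ the *holder*.

Suppose that every runner targets the holder within $G$ attempts. We show the following by induction on $i$:

1. we have $i\gamma\le e_i\le i\gamma+iW$;
2. throughout relay $i$, the other processors execute plugs $i+1,\dots,i+P-1$, and no plug node is stolen; and
3. relay $i$ lasts at most $W$ rounds, after which the runner starts plug $i+P$ and has all the ready carrier nodes.

A plug from which nothing is stolen takes exactly as many rounds as it has nodes. Plugs $1,\dots,P$ start by round $2\Lambda+2n\le W$. A later plug $j$ starts between rounds $e_{j-P}$ and $e_{j-P}+W$. So each plug $j$ started so far is due to end between $j\gamma$ and $j\gamma+jW$, which gives statement 1. Since $e_i+W<(i+1)\gamma$, all the other processors remain inside their plugs for the $W$ rounds after $e_i$.

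A plug runs during at most $P-1$ relays, so its job loses at most $kPG$ pads and retains at least $s_0$. Every steal therefore takes exactly $k$ nodes, none of them from a plug.

The runner has no carrier nodes: if it ever had any, it lost them when it was the holder. It executes its remaining pads and becomes idle. If it targets itself, it gets nothing. If it targets any other processor except the holder, it gets $k$ pads, executes them and tries again.

When the runner targets the holder, it gets all the ready carrier nodes, since there are at most $k$ and they lie at the top. It then executes the pads it took, descends to job $i+P$ and executes the comb. The whole relay takes at most $3n+(k+1)G\le W$ rounds. This proves statements 2 and 3.

**The probabilities.** Each attempt targets the runner, the holder or another processor with probabilities $1/P$, $1/P$ and $(P-2)/P$, regardless of the past. We may thus sample these outcomes in advance, independently for each relay, up to the first occurrence of the holder. Some relay needs more than $G$ attempts with probability at most $Ne^{-G/P}\le1/20$.

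In each relay, the number of outcomes other than the runner is geometric, with mean $P-1$ and variance at most $(P-1)^2$. By Chebyshev's inequality, their total is below $(N-1)(P-1)/2$ with probability at most $4/(N-1)\le1/20$.

All these outcomes are steals. Hence $S\ge(N-1)(P-1)/2=\Omega(PD^k)$ with probability at least $4/5$. ∎

**Corollary 4.4.** *Among the batch rules with $b(s)\le\lceil s/2\rceil$ for all $s$, only steal-one guarantees $O(PT_\infty)$ expected steals, and only steal-one guarantees expected time $T_1/P+O(T_\infty)$.*

*Proof.* Theorem 3.4 gives both guarantees for steal-one. By (2.1), it suffices to show that every other rule violates the first. For bounded rules this is Theorem 4.3.

For an unbounded rule, use the same computation with $P=k=2$ and $n$ large. Only the holder is robbed during a relay. Its deque has $h\le2$ carrier nodes, $n$ pads and at most $n$ plug nodes, so $h\le b(s)\le h+n$. The steal again takes all the carrier nodes and no plug node. A relay lasts at most $4n+G\le W$ rounds, so the same induction gives $\Omega(D^2)$ expected steals. ∎

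### 4.2 Steal-half's performance in terms of the span

We next show that steal-half attains the trivial bound (2.2), up to the constant in the exponent, even when $P$ is exponentially large in the span. The idea is to give all processors but one a large amount of work, so that there is only one thief at a time.

Let $n$ be a multiple of 8, and put $\ell=8^n$, $K=2^{n/8}$ and $W=14n$. The computation is a parallel loop, whose carrier is the complete binary tree with $2^n$ leaves. Job $i$ has a comb of length $4n$ and a plug of size $Z_i$. The sizes $Z_i$ are independent and uniform in $\{\ell+1,\dots,2\ell\}$. The span is at most $9n$, and a deque never holds more than $4n$ nodes of a plug.

The *load* of a processor is the number of nodes, other than the sink, that are in its list or descend from it. The *deadline* of plug $i$ is the round in which its root is executed, plus $Z_i$. The next lemma is proved in the Appendix (Section A.2).

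**Lemma 4.5.** *There is an absolute constant $C$ such that, if $n\ge C\log P$, the following all hold with probability at least $1/2$ over the sizes and the scheduler's choices:*

1. *all processors are busy in round $n/2$;*
2. *at the beginning of that round, any two loads differ by at least $6\ell(K+1)$;*
3. *the deadlines of any two plugs differ by more than $W$; and*
4. *none of the first $K$ idle periods after round $n/2$ begins with $n$ attempts in which the thief targets itself.*

**Theorem 4.6.** *There are absolute constants $c,C>0$ such that steal-half satisfies*

$$2^{cD}\le\mathrm{St}_b(P,D)<2^D\qquad\text{for all }P\ge2\text{ and }D\ge C\log P.$$

*Proof.* Let $n$ be the largest multiple of 8 with $9n\le D$. We show that the events of Lemma 4.5 force $K$ steals. Some fixed choice of the sizes then has $\mathrm E[S]\ge K/2$, which, together with (2.2), proves the theorem.

We find rounds $t_0<t_1<\dots<t_K$ with the following properties:

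- exactly one processor is idle in round $t_i$;
- every other processor has load at least $6\ell(K+1-i)$, and has not been robbed during its current job; and
- between rounds $n/2$ and $t_i$ there have been $i$ idle periods, each ending within $n$ rounds with a steal that took no plug node.

By events 1 and 2, the first round after $n/2$ with an idle processor serves as $t_0$.

Given $t_i$ with $i<K$, event 4 implies that the thief first targets another processor $v$ in some round $t<t_i+n$. We claim that $v$ is executing a plug in round $t$.

Since round $n/2$, each processor has executed uninterrupted plugs separated by gaps. A gap consists of at most $4n$ pads of its own, $n$ attempts, $4n$ stolen pads, $n$ carrier nodes and $4n$ comb nodes. It therefore lasts at most $W$ rounds.

Suppose that $v$ is in a gap. As $t>\ell$, both $v$ and the thief have already completed a plug. The last plugs they completed both have deadlines in $[t-W,t]$, contradicting event 3. This proves the claim.

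The deque of $v$ thus holds $h\le n$ carrier nodes, then $4n$ pads, and then at most $4n$ plug nodes. Hence $h\le\lceil s/2\rceil\le h+4n$. The thief takes all the carrier nodes and no plug node, and $v$ keeps a load of at most $2\ell+4n$.

So $v$ becomes idle in some round $t_{i+1}\le t_i+3\ell$. By then each of the $P-1$ large loads has lost at most $3\ell$ through execution, and the one that changed hands has lost at most $3\ell$ more. This completes the induction. ∎

### 4.3 Steal-half's performance in terms of the work

The previous constructions use very large plugs, so that random delays never add up to a collision between thieves. To match Corollary 3.6, there must be a steal every $O(\log T_1)$ rounds, and delays must be corrected as they occur.

Steal-half itself provides the correction. A thief that arrives early gets more pads than one that arrives late, so each steal averages the timing errors of two processors. The next lemma shows that this keeps the processors from drifting apart. It is proved in the Appendix (Section A.3).

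**Lemma 4.7 (Averaging Lemma).** *Let $y_1,y_2,\dots\in\mathbb R^P$ be such that, whenever $y_i=(z_0,\dots,z_{P-1})$,*

$$y_{i+1}=(\mu+\varepsilon,\ z_2,\dots,z_{P-1},\ \mu+\varepsilon'),\qquad\mu=\frac{z_0+z_1}{2},$$

*for some $\varepsilon,\varepsilon'\in[-\Delta,\Delta]$. If the coordinates of $y_1$ lie in an interval of length $\Delta_0$, then any two coordinates of any $y_i$ differ by at most $2P\Delta_0+8P^3\Delta$.*

**Lemma 4.8.** *For all $P\ge2$ and all integers $m\ge2+\log P$, there is a series-parallel computation with*

$$T_\infty=\Theta(P^5m)\qquad\text{and}\qquad T_1=\Theta(P^5m\,2^m)$$

*on which, with probability at least $4/5$, steal-half makes at least $2^{m-2}$ steals and moves $\Omega(T_1/P)$ nodes, counted with multiplicity. The constants are absolute.*

*Proof.* Put

$$N=2^{m-2},\quad G=\lceil P\ln(10N)\rceil,\quad\Delta=G+m+1,\quad u=4P(\Lambda+m)+16P^3\Delta.$$

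Then $u=\Theta(P^4m)$.

**The computation.** A *body* begins with a comb of length $4u$, whose last node has one more pad as its first successor. All $4u+1$ pads precede the first node of a chain of $w=(7P-8)u$ nodes, called the *tail*. In other words, a body spawns unit tasks, waits for them, and then does serial work.

Let $H_P$ be a complete binary carrier with a body at each of its $2^m$ leaves. For $j<P$, let $H_j$ be a chain of $(7j-1)u$ nodes. The computation is the launch of $H_1,\dots,H_P$, and it has the stated work and span.

We follow the first $N$ bodies in depth-first order. During each of them, the number $h$ of pending carrier nodes in the deque satisfies $2\le h\le m$.

**The invariant.** Assume the event of Lemma 4.2. Let $x_i$ be the round in which the root of body $i$ is executed, and call the processor that executes it the *holder*. We maintain the following description of round $x_i$:

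- the holder's deque consists of all the other ready carrier nodes; and
- the remaining $P-1$ processors are busy. Unless robbed, they have empty deques from round $x_i+u$ on, and first become idle in rounds $f_i,\dots,f_{i+P-2}$, respectively.

Define

$$X_i=x_i-7ui,\qquad F_j=f_j-7uj-6u,\qquad y_i=(X_i,F_i,\dots,F_{i+P-2}).$$

We also maintain that $y_1,\dots,y_i$ satisfy the hypotheses of Lemma 4.7, with $\Delta_0=\Lambda+m$. The invariant holds for $i=1$, as all the coordinates of $y_1$ lie in $[\Lambda-7u,\ 2\Lambda+m-7u]$.

**One steal.** Suppose that the invariant holds for some $i\le N$. By Lemma 4.7, the coordinates of $y_i$ differ by at most $u/2$, so

$$|f_{i+j}-x_i-(6+7j)u|\le u/2\qquad(0\le j\le P-2).$$

Hence, among the $P-1$ remaining processors, only the one that becomes idle in round $f_i$ does so before round $x_i+12u$. Only the holder has anything to steal.

Suppose that this thief targets the holder within $G$ attempts, and first does so in round $t$. Then $x_i+5u\le t\le x_i+7u$. The holder has finished the comb and is popping pads. Its deque has $s=h+r$ nodes, where

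$$r=x_i+8u-t\in[u,3u]$$

is the number of pads in it.

Since $r\ge h$, the thief takes all the carrier nodes and $\lceil s/2\rceil-h$ pads. It executes these pads and then at most $m$ carrier nodes before reaching body $i+1$. Therefore

$$|x_{i+1}-(t+r/2)|\le m+1.\tag{4.1}$$

In particular, $x_{i+1}<x_i+12u$.

The victim keeps $\lfloor s/2\rfloor$ pads. As $h\ge2$, this is more than the thief got, so it is the victim that enables the tail. It does so with an empty deque, in round $t+\lfloor s/2\rfloor\le x_{i+1}+m$. It first becomes idle in round $f_{i+P-1}=t+\lfloor s/2\rfloor+w+1$, which is later than $x_{i+1}$, and

$$|f_{i+P-1}-(t+r/2+w)|\le m+1.\tag{4.2}$$

This establishes the description of round $x_{i+1}$. Moreover,

$$t+\frac r2=\frac{X_i+F_i}{2}+7u(i+1)+\frac{t-f_i}{2},$$

and $7u(i+1)+w=7u(i+P-1)+6u$. By (4.1) and (4.2), both $X_{i+1}$ and $F_{i+P-1}$ are within $\Delta$ of $(X_i+F_i)/2$. So the invariant holds for $i+1$.

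**The probabilities.** Conditionally on the past, each thief misses the holder $G$ times with probability at most $e^{-G/P}\le1/(10N)$. Together with Lemma 4.2, this shows that all $N$ steals occur with probability at least $4/5$. Each moves at least $u/2$ nodes, and $Nu/2=\Omega(T_1/P)$. ∎

**Theorem 4.9.** *Fix $P\ge2$, and use steal-half. On every family of computations with $T_\infty=O(\log T_1)$, the quantities*

$$\mathrm E[S],\qquad\mathrm E[A],\qquad\mathrm E[T]-T_1/P$$

*are $O(T_1/\log T_1)$. There is such a family, of series-parallel computations with $T_1\to\infty$, on which all three are $\Theta(T_1/\log T_1)$ and the expected total size of the stolen batches is $\Omega(T_1)$.*

*Proof.* Combine Corollary 3.6, Lemma 4.8 and (2.1). ∎

Under steal-one, all four quantities are $O(\log T_1)$ on the same computations, by Theorem 3.4.

## 5 Related work

We know of no earlier work that determines the worst-case number of steals of randomized batch stealing on dags.

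For single steals, Blumofe and Leiserson proved the $O(PT_\infty)$ bound for fully strict computations [BL99]. Arora *et al.* extended it to general dags [ABP01]. The ordering of deques by depth, the separate treatment of assigned nodes and the use of an exponential potential all come from their analysis. Tchiboukdjian *et al.* obtained sharper constants by measuring the contraction of a potential as a function of the number of idle processors [TGT13]. They also showed that halving schedules $n$ independent unit tasks in expected time $n/P+O(\log n)$. Their result for dags concerns single steals, and Theorem 4.9 shows that it does not extend to halving the deque.

Leiserson *et al.* counted single steals in trees when an adversary controls the victims and the timing [LSS16]. For a complete binary tree of height $h$, the maximum is $\sum_{i=1}^{P-1}\binom hi$. This sum resembles our $B_m$, but its degree is set by the number of processors, whereas ours is set by the batch size and persists with random victims. Suksompong *et al.* considered taking a whole deque, and kept the $O(PT_\infty)$ bound [SLS16]. There, a whole deque is taken only when an owner reclaims its work, so each such operation can be charged to an ordinary steal.

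The theoretical support for steal-half concerns load balance. Berenbrink *et al.* proved stability under random task arrivals [BFG03], and Hendler and Shavit gave a non-blocking steal-half deque with a guarantee on expected loads [HS02]. Rito and Paulino introduced a stability criterion for structured computations and proved that WS fails it [RP18]. Their round model, and their doubts about steal-half, are the starting point of this paper.

On the practical side, batch steals appear in distributed runtimes [DLS+09], in schedulers with private deques [ACR13] and in recent concurrent queues [KDJ26]. Wimmer and Träff observed, for a mixed-mode scheduler, that tasks can be stolen back and forth between queues [WT10]. Prell studied switching between steal-one and steal-half at run time [Pre16]. Deters *et al.* used a coin toss between a victim's deque and its mailbox to keep the critical node stealable [DWXL18], and Theorem 3.7 applies the same idea to the batch size.

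## 6 Conclusion

We determined the worst-case number of steals for synchronous WS with order-preserving batches. For sufficiently large spans, a largest batch of $k$ turns $PT_\infty$ into $PT_\infty^k$, and steal-half makes the dependence exponential. For fixed $P$ and logarithmic span, steal-half still approaches perfect speedup, but its relative overhead can decay as slowly as $1/\log T_1$. The cause is that an even division of a deque's nodes can be a very uneven division of its work.

We charged one round for every steal. We have not analyzed the model raised in [RP18], in which a transfer takes time proportional to its size, nor thieves that reorder their batches. The dependence on $P$ in Theorem 4.9 also remains open, as does the number of steals that steal-half makes on a complete binary tree with no padding.

## A Full proofs for the lemmas of Section 4

### A.1 Full proof for Lemma 4.2

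No chain is completed during the first $\Lambda$ rounds, so for these rounds we may treat the chains as infinite. Call the $P-1$ internal nodes of the tree and the first nodes of the $P$ chains *special*. Only special nodes enter deques.

Consider a round in which some special node remains unexecuted, but none is assigned. Every busy processor is then inside a chain, and fewer than $P$ chains have been started. So some processor is idle, and some deque contains a special node. With probability at least $1/P$ a steal occurs, and a special node is executed in the next round.

The expected number of rounds needed to execute all the special nodes is thus at most $(2P-1)(P+1)\le4P^2$. By Markov's inequality, they are all executed in the first $\Lambda$ rounds with probability at least $9/10$.

In that case the $P$ chains occupy distinct processors, and all deques are empty. Each processor reaches the root of its $H_i$ exactly $\Lambda$ rounds after starting its chain. No attempt is made until one of them runs out of work. ∎

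### A.2 Full proof for Lemma 4.5

We show that each event contributes at most $1/8$ to the probability of failure, when $C$ is large enough.

**Event 1.** A node executed in a round $t<n$ has depth at most $t$, so it is an internal carrier node and enables two nodes. During these rounds, a busy processor therefore stays busy and begins the next round with a non-empty deque.

Consider two consecutive rounds. Let $I<P$ processors be busy in the first, and put $\nu=\min(I,P-I)$. Either at least $\nu/2$ thieves succeed in the first round, or at least $\lceil(P-I)/2\rceil$ thieves remain in the second.

In the latter case, fix exactly that many thieves, and let $Y$ count those of the $I$ processors that they target. Then $Y\le\nu$ and

$$\mathrm E[Y]\ge\frac{I(P-I)}{4P}\ge\frac\nu8.$$

It follows that $Y\ge\nu/16$ with probability at least $1/16$. Each processor counted by $Y$ is robbed.

So, in every pair of rounds, the number of busy processors grows by at least $\nu/16$ with conditional probability at least $1/16$. After $O(\log P)$ such increases, all processors are busy. By Markov's inequality, event 1 fails with probability $O((\log P)/n)$.

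**Event 2.** The first $n/2$ rounds do not depend on the sizes. Condition on these rounds, and assume event 1. Each list contains a node of depth at most $n/2$, so each load includes at least $2^{n/2}$ whole jobs. Different loads include disjoint sets of jobs.

The Berry–Esseen theorem states that the distribution function of a standardized sum of $q$ independent, identically distributed variables is within $O(\beta/(\sigma^3\sqrt q))$ of the standard normal one. Here $\sigma^2$ is the variance and $\beta$ is the third absolute central moment.

For the sizes, $\sigma^2=(\ell^2-1)/12$ and $\beta\le\ell^3$. A sum of $q$ sizes thus lies in a given interval of length $x\ell$, with $x\ge1$, with probability $O(x/\sqrt q)$.

Apply this to one load, conditionally on another, and sum over the pairs of processors. Event 2 fails with probability $O(P^2K2^{-n/4})=O(P^22^{-n/8})$.

**Event 3.** Let $a_i$ be the round in which the root of plug $i$ is executed. Fix $i\ne j$, all the random choices of the scheduler, and all the sizes except $Z_i$.

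The execution up to the beginning of round $a_i$ does not depend on $Z_i$. It determines $a_i$, whether $a_j\le a_i$, and, if so, the value of $a_j$. Hence

$$\Pr\bigl[a_j\le a_i\ \text{ and }\ |a_i+Z_i-a_j-Z_j|\le W\bigr]\le\frac{2W+1}{\ell}.$$

Summing over ordered pairs, event 3 fails with probability at most $(28n+1)2^{-n}$.

**Event 4.** Each attempt targets the thief itself with conditional probability $1/P\le1/2$. Event 4 therefore fails with probability at most $K2^{-n}$. ∎

### A.3 Full proof for Lemma 4.7

Let $Q$ be the linear map given by the recurrence with $\varepsilon=\varepsilon'=0$. Let $\|y\|$ be the Euclidean distance from $y$ to the line of constant vectors. This is a seminorm.

The map $Q$ preserves the sum of the coordinates, and lowers the sum of their squares by $(z_0-z_1)^2/2=2(\mu-z_0)^2$. It thus lowers $\|y\|^2$ by the same amount.

Let $\mu_j$ be the first coordinate of $Q^jy$. Then

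$$\|y\|^2-\|Q^{P-1}y\|^2=2\sum_{j=1}^{P-1}(\mu_j-\mu_{j-1})^2.$$

Moreover, $Q^{P-1}y=(\mu_{P-1},\mu_1,\dots,\mu_{P-1})$. Each of its coordinates is within $\sum_{j=1}^{P-1}|\mu_j-\mu_{j-1}|$ of $\mu_0$. By the Cauchy–Schwarz inequality,

$$\|Q^{P-1}y\|^2\le P^2\sum_{j=1}^{P-1}(\mu_j-\mu_{j-1})^2=\frac{P^2}{2}\bigl(\|y\|^2-\|Q^{P-1}y\|^2\bigr).$$

Consequently,

$$\|Q^{P-1}y\|\le\sqrt{\frac{P^2}{P^2+2}}\;\|y\|\le\Bigl(1-\frac1{2P^2}\Bigr)\|y\|.$$

Now write $y_{i+1}=Qy_i+\eta_i$, where $\|\eta_i\|\le2\Delta$. Unrolling the recurrence gives

$$\|y_i\|\le\|y_1\|+2\Delta\sum_{j\ge0}\Bigl(1-\frac1{2P^2}\Bigr)^{\lfloor j/(P-1)\rfloor}\le P\Delta_0+4P^3\Delta.$$

To conclude, note that two coordinates of $y_i$ differ by at most $2\|y_i\|$. ∎
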